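\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A short proof of the CLT for Wasserstein projection]{A short proof of the central limit theorem for Wasserstein projection in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ruan's central limit theorems for the cost of Wasserstein projection in the convex order, with cost $|x-y|^p$, $p>1$, when either marginal or both are sampled. The main step is an elementary bound on the cost of moving one atom of the dominating measure. With this bound, the Efron--Stein linearization needs only epi-convergence of the dual potentials, which is automatic along subsequences. The same bound lowers the moment assumption from $2p+\varepsilon$ to $2p$. Existence, uniqueness and stability of the potentials are proved along the way from textbook facts.
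\end{abstract}

\maketitle

\section{Introduction and main results}

A probability $\eta$ on $\R^d$ is dominated by $\nu$ in the convex order if $\int f\,d\eta\le\int f\,d\nu$ for all convex $f:\R^d\to\R$. Such measures $\eta$ form the backward cone $P_{\le\nu}$ with vertex $\nu$. The failure of a probability $\mu$ to be dominated by $\nu$ is measured by the projection cost
\[
T(\mu,\nu)=T_p(\mu,P_{\le\nu})=\inf_{\eta\in P_{\le\nu}}W_p^p(\mu,\eta),\qquad p>1,
\]
where $W_p$ is the Wasserstein distance.

This projection was introduced in \cite{ACJ20} for sampling purposes. Its value is a weak transport cost of barycentric type \cite{GRST17,GJ20}. Its duality theory is developed in \cite{KR24,BPRS25}, and it serves as a test statistic for the convex order in \cite{KKRW24}. For classical transport costs, Gaussian fluctuations around the mean were obtained in \cite{dBL19,dBGSL24} by applying the Efron--Stein inequality to a linearization error; see \cite{dBGSLRV25} for a survey.

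Ruan \cite[Theorems 10--12]{Rua26} carried this method over to $T$. Let $\mu_m,\nu_n$ be empirical measures of independent samples, and let $(\psi,\varphi)$ be the optimal dual potentials. Under a connectedness assumption on one of the supports, these theorems give the weak limits
\begin{align*}
\sqrt m\,[T(\mu_m,\nu)-ET(\mu_m,\nu)]&\to\mathcal N(0,\Var_\mu\psi),\\
\sqrt n\,[T(\mu,\nu_n)-ET(\mu,\nu_n)]&\to\mathcal N(0,\Var_\nu\varphi),
\end{align*}
and a two-sample version, with a linearization error that is negligible in $L^2$. The first limit assumes moments of order $2p$ for $\mu$ and $p$ for $\nu$. The other two assume moments of order $2p+\varepsilon$ for both measures. Theorem \ref{thm:clt} below contains all three statements, with $\varepsilon=0$ and under a weaker support condition.

The only earlier proof we know is the one in \cite{Rua26}. It uses the dualities of \cite{KR24}, a second (forward) projection problem, and swap and conjugacy theorems linking the two problems. Its central step is locally uniform convergence of the empirical potentials $\varphi_n$ inside a suitable convex set, obtained from a half-space lemma and a blow-up analysis of subgradients. We use none of these. Our proof rests on three observations.

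First, one optimal triple $(X,Z,Y)$, where $X\sim\mu$ is transported to $Z$ and a martingale step leads from $Z$ to $Y\sim\nu$, determines the potentials. Its first variation reduces dual attainment to ordinary Kantorovich duality (Lemma \ref{lm:dual}). The gradient of the cost at $X-Z$ is a subgradient of both potentials, so one argument gives all cases of uniqueness (Lemma \ref{lm:uniq}).

Second, the cost of moving one atom of $\nu_n$ can be bounded by keeping the triple and updating a conditional mean (Lemma \ref{lm:atom}). Averaging over the atoms shows that the squared Efron--Stein increments are uniformly integrable, with no spare moment.

Third, the same bound lets us move a sample point slightly before we evaluate $\varphi_n$ at it. It is therefore enough to control the infimum of $\varphi_n$ over small balls. This is epi-convergence, for which compactness holds without any estimate, and stability reduces to Fatou's lemma (Lemma \ref{lm:stab}).

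Several ingredients are borrowed. The Efron--Stein scheme is that of \cite{dBL19}, and the competitor in Lemma \ref{lm:atom} is a barycentric version of the one behind the variance bounds of \cite{dBL19,dBGSL24}. Those papers also obtain stability by set convergence, applied to subdifferentials. Lemma \ref{lm:triple} is known \cite{ACJ20,KKRW24}, and so are dual attainment and complementary slackness; see \cite{GJ20} and \cite[Theorem 3.1]{BPRS25}. The differentiation along curves in Lemma \ref{lm:uniq} follows Ford \cite{For26}. We prove all five lemmas in full. The forward projection has the same value as the backward one \cite[Corollary 4.4]{ACJ20}, so the theorem applies to it as well.

\section{Notations and preliminaries}

Throughout, $p>1$, $q=p/(p-1)$ and $h(z)=|z|^p$. The function $h$ is convex and $C^1$, with $|\nabla h(z)|=p|z|^{p-1}$. We write $P_s$ for the set of probabilities $\xi$ on $\R^d$ with $M_s(\xi)=\int|x|^s\,d\xi<\infty$. The subdifferential of $f$ is $\partial f$ and its Legendre transform is $f^*$. Constants $C_p$ depend only on $p$.

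Convergence in $W_p$ is equivalent to weak convergence together with uniform integrability of $|x|^p$. In particular, the empirical measures of a law in $P_p$ converge to it in $W_p$ almost surely. We enlarge probability spaces without comment in order to glue couplings. We also use the following classical facts.

\begin{itemize}
\item[(F1)] \emph{Strassen's theorem} \cite{Str65}. If $\nu\in P_1$ and $\eta\in P_{\le\nu}$, there are $Z\sim\eta$ and $Y\sim\nu$ with $E[Y\mid Z]=Z$.

\item[(F2)] \emph{Kantorovich duality} \cite[Theorem 5.10]{Vil09}. If $\rho\in P_q$ and $\nu\in P_p$, there is a proper l.s.c.\ convex function $\varphi\in L^1(\nu)$ with $\varphi^*\in L^1(\rho)$ and
\[
\int\varphi^*d\rho+\int\varphi\,d\nu=\max\{E[G\cdot Y]:G\sim\rho,\ Y\sim\nu\}.
\]

\item[(F3)] \emph{Compactness} \cite[Theorem 10.9]{Roc70}, \cite[Chapter 7.B]{RW98}. A pointwise bounded sequence of real convex functions on $\R^d$ has a locally uniformly convergent subsequence. Any sequence of convex $f_k:\R^d\to(-\infty,\infty]$ has a subsequence that \emph{epi-converges} to an l.s.c.\ convex $f:\R^d\to[-\infty,\infty]$. This means that, for each $y$, we have $\liminf f_k(y_k)\ge f(y)$ for every sequence $y_k\to y$, and $f_k(y_k)\to f(y)$ for some sequence $y_k\to y$.

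\item[(F4)] \emph{Efron--Stein inequality} \cite[Theorem 3.1]{BLM13}. Let $R$ be a square integrable function of finitely many independent variables, and let $R^{(i)}$ be obtained by replacing the $i$-th variable with an independent copy. Then $\Var R\le\frac12\sum_iE(R^{(i)}-R)^2$.
\end{itemize}

\begin{lemma}[\textbf{Optimal triple}]\label{lm:triple}
Let $\mu,\nu\in P_p$. There is a triple $(X,Z,Y)$, called optimal, such that
\[
X\sim\mu,\qquad Y\sim\nu,\qquad E[Y\mid X,Z]=Z,\qquad Eh(X-Z)=T(\mu,\nu).
\]
Moreover, $T$ is continuous on $P_p\times P_p$ with respect to $W_p$.
\end{lemma}

\begin{proof}
Testing the convex order with $(|z|^p-K)_+$ shows that $P_{\le\nu}$ is relatively compact for $W_p$. It is closed, because every convex function is an increasing limit of Lipschitz convex functions. So a minimizer $\eta$ exists. Couple $X\sim\mu$ and $Z\sim\eta$ optimally, and draw $Y$ given $(X,Z)$ from the martingale kernel of (F1).

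Given $\mu',\nu'\in P_p$, couple $X'\sim\mu'$ optimally with $X$, and $Y'\sim\nu'$ optimally with $Y$. By Jensen's inequality, $Z'=E[Y'\mid X,Z]$ has its law in $P_{\le\nu'}$ and $\|Z'-Z\|_p\le\|Y'-Y\|_p$. Hence
\[
T(\mu',\nu')^{1/p}\le\|X'-Z'\|_p\le W_p(\mu,\mu')+T(\mu,\nu)^{1/p}+W_p(\nu,\nu').
\]
Exchanging the two pairs gives continuity.
\end{proof}

\section{Dual attainment and growth}

\begin{definition}
A pair $(\psi,\varphi)$ is \emph{admissible} if $\psi:\R^d\to\R$ is convex, $\varphi:\R^d\to(-\infty,\infty]$ is proper, l.s.c.\ and convex, and
\begin{equation}\label{eq:adm}
\psi(x)\le\varphi(y)+h(x-y)\quad\text{for all }x,y.
\end{equation}
It is \emph{optimal} for $(\mu,\nu)$ if in addition $\int\psi\,d\mu-\int\varphi\,d\nu=T(\mu,\nu)$, and \emph{normalized} if $\int\varphi\,d\nu=0$.
\end{definition}

These integrals make sense for $\mu,\nu\in P_p$. Indeed, $\psi$ has an affine minorant and grows at most like $|x|^p$, while $\varphi(y)\ge\psi(0)-|y|^p$. An optimal pair is normalized by adding the same constant to both functions. For an admissible pair and an optimal triple, \eqref{eq:adm} and Jensen's inequality give \emph{weak duality}:
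\begin{equation}\label{eq:weak}
\int\psi\,d\mu\le E\varphi(Z)+Eh(X-Z)\le\int\varphi\,d\nu+T(\mu,\nu).
\end{equation}
For a proper l.s.c.\ convex $\varphi$, put
\[
Q\varphi(x)=\inf_y\{\varphi(y)+h(x-y)\}.
\]
This function is convex. It is finite because $\varphi$ has an affine minorant and $h$ is superlinear. So $(Q\varphi,\varphi)$ is admissible.

\begin{lemma}[\textbf{Dual attainment}]\label{lm:dual}
Let $\mu,\nu\in P_p$. There is an optimal pair of the form $(Q\varphi,\varphi)$. Every normalized optimal pair $(\psi,\varphi)$ satisfies
\begin{equation}\label{eq:growth}
|\psi(x)|\le C_p\big(|x|^p+M_p(\mu)+M_p(\nu)\big)\quad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{1}. Take an optimal triple and set $G=\nabla h(X-Z)\in L^q$. For any $Y'\sim\nu$ and $t\in[0,1]$, the law of $Z_t=(1-t)Z+tY'$ lies in $P_{\le\nu}$. So $Eh(X-Z_t)$ is minimal at $t=0$, and differentiating there gives $E[G\cdot Y']\le E[G\cdot Z]$. The coupling of $G$ and $Y'$ is arbitrary, so (F2) provides $\varphi$ with
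\[
E\varphi^*(G)+\int\varphi\,d\nu\le E[G\cdot Z].
\]
For every $y$ we have
\[
\varphi(y)\ge G\cdot y-\varphi^*(G),\qquad h(X-y)\ge h(X-Z)+G\cdot(Z-y).
\]
Adding these gives $Q\varphi(X)\ge h(X-Z)+G\cdot Z-\varphi^*(G)$. Therefore $\int Q\varphi\,d\mu\ge T(\mu,\nu)+\int\varphi\,d\nu$, and equality holds by \eqref{eq:weak}.

\textbf{2}. Let $(\psi,\varphi)$ be optimal and normalized. Integrating \eqref{eq:adm} gives $\psi(x)\le H(x)$, where $H(x)=\int h(x-y)\,d\nu(y)$. By convexity, $\psi(x)\ge2\psi(u)-\psi(2u-x)$ for all $u$. Integrate in $u$ against $\mu$ and use $\int\psi\,d\mu=T(\mu,\nu)\ge0$ to obtain
\[
-\int H(2u-x)\,d\mu(u)\le\psi(x)\le H(x).
\]
This implies \eqref{eq:growth}.
\end{proof}

\begin{remark}\label{rm:class}
In \cite{Rua26} the dual value is the supremum of $\int Q\varphi\,d\mu-\int\varphi\,d\nu$ over finite convex functions of growth at most $p$. This supremum also equals $T(\mu,\nu)$. Indeed, our optimizer is an increasing limit of Lipschitz convex functions $f_j$, we have $Qf_j\uparrow Q\varphi$ by coercivity, and monotone convergence applies. So every optimal potential $\varphi$ in the sense of \cite{Rua26} gives an optimal pair $(Q\varphi,\varphi)$ in our sense.
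\end{remark}

\section{Uniqueness of the optimal dual potentials}

A set is \emph{rectifiably connected} if any two of its points are joined by a Lipschitz curve inside it. Our support assumption is the following.

\begin{itemize}
\item[(\textbf{Spt})] There is a rectifiably connected Borel set $S$ such that either $S\subset\supp\mu$ and $\mu(S)=1$, or $S\subset\inte(\supp\nu)$ and $\nu(S)=1$.
\end{itemize}

Each uniqueness condition in \cite{Rua26} implies (\textbf{Spt}). Lemma 2 there requires that, for one of the two measures, the interior of the support be connected, have full mass and carry a positive density. Take $S$ to be this interior. Lemma 3 there requires that $\supp\mu$ be rectifiably connected, with further conditions on $\nu$ and on the cost. Take $S=\supp\mu$.

\begin{lemma}[\textbf{Uniqueness}]\label{lm:uniq}
Let $\mu,\nu\in P_p$ satisfy \textup{(\textbf{Spt})}. There is a Borel set $B$ with $\nu(B)=1$ such that any two normalized optimal pairs satisfy $\psi_1=\psi_2$ on $\supp\mu$ and $\varphi_1=\varphi_2<\infty$ on $B$.
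\end{lemma}

\begin{proof}
\textbf{1}. Fix an optimal triple and let $\Gamma$ be the support of its law. Let $A$ and $B$ be the projections of $\Gamma$ onto the first and last coordinates. They are $\sigma$-compact, and $\mu(A)=\nu(B)=1$.

For an optimal pair $(\psi,\varphi)$, both inequalities in \eqref{eq:weak} are equalities. By the first, \eqref{eq:adm} is a.s.\ an equality at $(X,Z)$. Thus $\varphi(Z)+h(\cdot-Z)$ touches $\psi$ from above at $X$, and $\psi(X)-h(X-\cdot)$ touches $\varphi$ from below at $Z$. Since $h$ is differentiable and $\psi,\varphi$ are convex, $G=\nabla h(X-Z)$ belongs to $\partial\psi(X)$ and to $\partial\varphi(Z)$. By the second equality and $E[Y\mid X,Z]=Z$, the nonnegative variable $\varphi(Y)-\varphi(Z)-G\cdot(Y-Z)$ has mean zero, so it vanishes a.s.

Write $g=\nabla h(x-z)$ and $\ell(v)=\psi(x)-h(x-z)+g\cdot(v-z)$. We have shown that $(x,z,y)=(X,Z,Y)$ a.s.\ satisfies
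\[
g\in\partial\psi(x),\qquad \ell\le\varphi\ \text{ on }\R^d,\qquad\varphi(y)\le\ell(y).
\]
These conditions are closed in $(x,z,y)$, so they hold on all of $\Gamma$. Hence, for every optimal pair and every $(x,z,y)\in\Gamma$,
\begin{equation}\label{eq:slack}
g\in\partial\psi(x)\cap\partial\varphi(y),\qquad\psi(x)-\varphi(y)=h(x-z)+g\cdot(z-y).
\end{equation}

\textbf{2}. Put $f_i=\psi_i$ in the first case of (\textbf{Spt}) and $f_i=\varphi_i$ in the second. Each $f_i$ is finite, hence locally Lipschitz, on a neighbourhood of $S$. For $\varphi_i$, this is because its domain is convex and has full $\nu$-mass, and so contains $\inte(\supp\nu)$. By \eqref{eq:slack}, $f_1$ and $f_2$ have a common subgradient at each point of $A$, respectively $B$. The closure of that set contains $S$. Subgradients are locally bounded near $S$, so passing to the limit gives a common subgradient at each point of $S$.

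Let $\gamma$ be a Lipschitz curve in $S$. At almost every $t$, the Lipschitz maps $\gamma$, $f_1\circ\gamma$ and $f_2\circ\gamma$ are differentiable. If $g$ is a common subgradient at $\gamma(t)$, then $s\mapsto f_i(\gamma(s))-g\cdot\gamma(s)$ is minimal at $s=t$. So $(f_i\circ\gamma)'(t)=g\cdot\gamma'(t)$ for $i=1,2$. Therefore $f_1-f_2$ is constant on $S$.

\textbf{3}. By \eqref{eq:slack}, $(\psi_1-\psi_2)(x)=(\varphi_1-\varphi_2)(y)$ on $\Gamma$. By Step 2, the variable $(\psi_1-\psi_2)(X)=(\varphi_1-\varphi_2)(Y)$ is a.s.\ constant, and the normalization makes it zero. Continuity gives $\psi_1=\psi_2$ on $\supp\mu$, which contains $A$. It follows that $\varphi_1=\varphi_2$ on $B$.
\end{proof}

\section{Stability of the optimal dual potentials}

From now on, when $\mu,\nu$ satisfy (\textbf{Spt}), we fix a normalized optimal pair $(\psi,\varphi)$ and the set $B$ of Lemma \ref{lm:uniq}.

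\begin{lemma}[\textbf{Stability}]\label{lm:stab}
Let $\mu,\nu\in P_p$ satisfy \textup{(\textbf{Spt})}, and let $\mu_k\to\mu$, $\nu_k\to\nu$ in $W_p$. Let $(\psi_k,\varphi_k)$ be any normalized optimal pair for $(\mu_k,\nu_k)$. Then $\psi_k\to\psi$ pointwise on $\supp\mu$, and for all $y\in B$ and $\delta>0$,
\[
\limsup_k\inf_{|v-y|\le\delta}\varphi_k(v)\le\varphi(y)\le\liminf_k\varphi_k(y).
\]
\end{lemma}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the conclusions hold. By \eqref{eq:growth} and (F3), we may thus assume that $\psi_k\to\tilde\psi$ locally uniformly and that $\varphi_k$ epi-converges to $\tilde\varphi$. Taking $y_k\to y$ with $\varphi_k(y_k)\to\tilde\varphi(y)$ shows that $(\tilde\psi,\tilde\varphi)$ satisfies \eqref{eq:adm}. In particular $\tilde\varphi>-\infty$.

By Skorokhod's representation, take $U_k\sim\mu_k$ and $V_k\sim\nu_k$ converging a.s.\ to $U\sim\mu$ and $V\sim\nu$. The variables $\psi_k(U_k)$ converge a.s.\ to $\tilde\psi(U)$ and are uniformly integrable by \eqref{eq:growth}. So
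\[
\int\tilde\psi\,d\mu=\lim_k\int\psi_k\,d\mu_k=\lim_kT(\mu_k,\nu_k)=T(\mu,\nu).
\]
Fatou's lemma, applied to $\varphi_k(V_k)+|V_k|^p-\psi_k(0)\ge0$, gives $\int\tilde\varphi\,d\nu\le0$. Thus $(\tilde\psi,\tilde\varphi)$ is admissible, and \eqref{eq:weak} forces it to be normalized and optimal. By Lemma \ref{lm:uniq}, $\tilde\psi=\psi$ on $\supp\mu$ and $\tilde\varphi=\varphi$ on $B$. The two inequalities now follow from the definition of epi-convergence.
\end{proof}

\section{Increment bounds of empirical Wasserstein projection}

The next lemma is deterministic and uses no duality. For $K\ge0$, let $\Phi_K(s)=(s^{2p}-K)_+$.

\begin{lemma}[\textbf{Moving one atom}]\label{lm:atom}
Let $\alpha\in P_{2p}$ and $\beta=\frac1n\sum_{j=1}^n\delta_{y_j}$. Let $\beta^{j,a}$ be obtained from $\beta$ by replacing $y_j$ with $y_j+a$. For each $j$ there is a least number $L_j\ge0$ such that
\begin{equation}\label{eq:move}
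n\,[T(\alpha,\beta^{j,a})-T(\alpha,\beta)]\le(L_j+|a|)^p-L_j^p\quad\text{for all }a\in\R^d.
\end{equation}
For every $K\ge0$, these numbers satisfy
\begin{equation}\label{eq:avg}
\frac1n\sum_{j=1}^n\Phi_K(L_j)\le\int\Phi_K(2|x|)\,d(\alpha+\beta)(x).
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal triple for $(\alpha,\beta)$. Write $Y=y_J$ with $J$ uniform on $\{1,\dots,n\}$, choosing at random among coinciding atoms. Put
\[
D=X-Z,\qquad w=\mathbb P(J=j\mid X,Z),\qquad l_j=E\big[|D|^p\mid J=j\big]^{1/p}.
\]
The variable $Y+a\mathbf 1_{\{J=j\}}$ has law $\beta^{j,a}$, and its conditional mean given $(X,Z)$ is $Z+wa$. So the law of $Z+wa$ is dominated by $\beta^{j,a}$. By convexity of $h$ and Minkowski's inequality,
\begin{align*}
n\,[T(\alpha,\beta^{j,a})-T(\alpha,\beta)]
&\le nE[h(D-wa)-h(D)]\\
&\le nE\big[w\,\big(h(D-a)-h(D)\big)\big]\\
&=E[h(D-a)-h(D)\mid J=j]\le(l_j+|a|)^p-l_j^p.
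\end{align*}
The function $L\mapsto(L+|a|)^p-L^p$ is continuous and nondecreasing. Hence $L_j$ exists and $L_j\le l_j$. Jensen's inequality for $u\mapsto(u^2-K)_+$ and the bound $|D|\le2\max(|X|,|Z|)$ give
\[
\frac1n\sum_j\Phi_K(l_j)\le E\Phi_K(|D|)\le E\Phi_K(2|X|)+E\Phi_K(2|Z|).
\]
Finally, $E\Phi_K(2|Z|)\le E\Phi_K(2|Y|)$ by the convex order.
\end{proof}

\section{Central limit theorem}

\subsection{Linearization}

Let $X_1',X_1,X_2,\dots\sim\mu$ and $Y_1',Y_1,Y_2,\dots\sim\nu$ be independent, and let
\[
\mu_m=\frac1m\sum_{i=1}^m\delta_{X_i},\qquad\nu_n=\frac1n\sum_{j=1}^n\delta_{Y_j}.
\]
To treat the three sampling schemes together, set $\mu_\infty=\mu$, $\nu_\infty=\nu$ and $1/\infty=0$. Define
\[
r=\Big(\frac1m+\frac1n\Big)^{-1},\qquad R_{m,n}=T(\mu_m,\nu_n)-\int\psi\,d\mu_m+\int\varphi\,d\nu_n .
\]

\begin{theorem}[\textbf{Central limit theorem}]\label{thm:clt}
Let $p>1$, let $\mu\in P_{2p}$ and $\nu\in P_p$ satisfy \textup{(\textbf{Spt})}, and let $(\psi,\varphi)$ be an optimal pair. Consider any of the following cases.

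$(i)$ Non-vertex sampling: $m\to\infty$ and $n=\infty$. Put $\sigma^2=\Var_\mu\psi$.

$(ii)$ Vertex sampling: $\nu\in P_{2p}$, $m=\infty$ and $n\to\infty$. Put $\sigma^2=\Var_\nu\varphi$.

$(iii)$ Double sampling: $\nu\in P_{2p}$, $m,n\to\infty$ and $\frac m{m+n}\to\lambda\in[0,1]$. Put $\sigma^2=(1-\lambda)\Var_\mu\psi+\lambda\Var_\nu\varphi$.

Then the variances defining $\sigma^2$ are finite,
\[
r\Var R_{m,n}\to0,\qquad r\Var T(\mu_m,\nu_n)\to\sigma^2,
\]
and
\[
\sqrt r\,\big[T(\mu_m,\nu_n)-ET(\mu_m,\nu_n)\big]\to\mathcal N(0,\sigma^2)\quad\text{weakly}.
\]
\end{theorem}

Additive constants in the potentials do not affect the statement, so we take $(\psi,\varphi)$ normalized. Fix a sequence $(m,n)=(m_k,n_k)$ as in the theorem. Let $\mu_m'$ be $\mu_m$ with $X_1$ replaced by $X_1'$, and let $\nu_n'$ be $\nu_n$ with $Y_1$ replaced by $Y_1'$. We shall prove, for each marginal that is sampled, the corresponding limit in $L^2$:
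\begin{align}
\Delta^X=m\,[T(\mu_m',\nu_n)-T(\mu_m,\nu_n)]&\ \longrightarrow\ \Delta_*^X=\psi(X_1')-\psi(X_1),\label{eq:X}\\
\Delta^Y=n\,[T(\mu_m,\nu_n')-T(\mu_m,\nu_n)]&\ \longrightarrow\ \Delta_*^Y=\varphi(Y_1)-\varphi(Y_1').\label{eq:Y}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:clt}, given \eqref{eq:X} and \eqref{eq:Y}]
We have $\psi\in L^2(\mu)$ by \eqref{eq:growth}. If $\nu$ is sampled, then $\varphi(Y_1)=E[\Delta^Y_*\mid Y_1]$ is in $L^2$ by \eqref{eq:Y}. Also $T(\mu_m,\nu_n)\le C_p(M_p(\mu_m)+M_p(\nu_n))$, so $R_{m,n}\in L^2$. By (F4) and symmetry within each sample,
\[
r\Var R_{m,n}\le\frac r{2m}E(\Delta^X-\Delta^X_*)^2+\frac r{2n}E(\Delta^Y-\Delta^Y_*)^2\to0,
\]
where the term of an unsampled marginal is absent. Hence $\sqrt r\,[T(\mu_m,\nu_n)-ET(\mu_m,\nu_n)]$ differs from
\[
\sqrt r\int\psi\,d(\mu_m-\mu)-\sqrt r\int\varphi\,d(\nu_n-\nu)
\]
by a term that tends to zero in $L^2$. The displayed variable has variance tending to $\sigma^2$. It converges weakly to $\mathcal N(0,\sigma^2)$ by the classical central limit theorem and the independence of the two samples.
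\end{proof}

In \eqref{eq:X} and \eqref{eq:Y}, exchanging the replaced point with its copy changes the sign of both $\Delta$ and $\Delta_*$. It is therefore enough to prove two one-sided statements:
\begin{itemize}
\item[(a)] the variables $(\Delta_+)^2$ are uniformly integrable;
\item[(b)] $(\Delta-\Delta_*)_+\to0$ in probability.
\end{itemize}
Indeed, $\Delta^2$ is then uniformly integrable and $\Delta\to\Delta_*$ in probability, so $\Delta_*\in L^2$ and $\Delta\to\Delta_*$ in $L^2$.

We work on the event of probability one on which all the empirical measures converge in $W_p$, $X_1,X_1'\in\supp\mu$, and $Y_1,Y_1'\in B$. Empirical potentials enter only in pathwise bounds, so they need not be chosen measurably.

\subsection{Perturbing the non-vertex marginal}

\begin{proof}[Proof of \eqref{eq:X}]
Let $(\psi_k,\varphi_k)$ be a normalized optimal pair for $(\mu_m',\nu_n)$. Weak duality for $(\mu_m,\nu_n)$ gives
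\[
\Delta^X\le\psi_k(X_1')-\psi_k(X_1).
\]
The right side tends to $\Delta^X_*$ by Lemma \ref{lm:stab}, which proves (b). By \eqref{eq:growth}, it is at most
\[
C_p\big(|X_1|^p+|X_1'|^p+M_p(\mu_m')+M_p(\nu_n)\big).
\]
This bound converges in $L^2$, since each moment in it is either constant or an average of i.i.d.\ square integrable variables. This proves (a).
\end{proof}

\subsection{Perturbing the vertex}

\begin{proof}[Proof of \eqref{eq:Y}]
\textbf{1}. Apply Lemma \ref{lm:atom} to $(\mu_m,\nu_n)$. By continuity of $T$, the condition $L_j\le t$ is closed in the sample points, so $L_j$ is measurable. By symmetry, $L_1,\dots,L_n$ have the same law. Write $L=L_1$, which depends on $k$. Taking expectations in \eqref{eq:avg} gives
\[
E(L^{2p}-K)_+\le\int\big(|2x|^{2p}-K\big)_+\,d(\mu+\nu)(x).
\]
The right side does not depend on $k$ and tends to zero as $K\to\infty$. So the variables $L^{2p}$ are uniformly integrable. By \eqref{eq:move}, $\Delta^Y\le(L+|Y_1'-Y_1|)^p$, which proves (a).

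\textbf{2}. Let $(\psi_k,\varphi_k)$ be a normalized optimal pair for $(\mu_m,\nu_n')$, and fix $\delta>0$. For $|v-Y_1|\le\delta$, let $\nu_n^v$ be $\nu_n$ with $Y_1$ replaced by $v$. We move $Y_1$ to $v$ using \eqref{eq:move}, and then $v$ to $Y_1'$ using weak duality for $(\mu_m,\nu_n^v)$:
\begin{align*}
\Delta^Y&=n\,[T(\mu_m,\nu_n^v)-T(\mu_m,\nu_n)]+n\,[T(\mu_m,\nu_n')-T(\mu_m,\nu_n^v)]\\
&\le\big[(L+\delta)^p-L^p\big]+\big[\varphi_k(v)-\varphi_k(Y_1')\big].
\end{align*}
Here $\varphi_k$ is finite at every atom of $\nu_n'$, including $Y_1'$. Take the infimum over $v$ and apply Lemma \ref{lm:stab} at $Y_1$ and at $Y_1'$. This gives
\[
\limsup_k\Big(\Delta^Y-\big[(L+\delta)^p-L^p\big]\Big)\le\Delta^Y_*\quad\text{a.s.}
\]
Consequently, for every $\varepsilon>0$,
\[
\limsup_k\mathbb P(\Delta^Y-\Delta_*^Y>2\varepsilon)\le\sup_k\mathbb P\big((L+\delta)^p-L^p>\varepsilon\big).
\]
The variables $L$ are tight by Step 1, so the right side tends to zero as $\delta\to0$. This proves (b), and completes the proof of Theorem \ref{thm:clt}.
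\end{proof}

\begin{remark}
By Remark \ref{rm:class} and the discussion of (\textbf{Spt}), cases $(i)$, $(ii)$ and $(iii)$ contain Theorems 10, 11 and 12 of \cite{Rua26}. In Theorem 11$(ii)$ there, the limit of $n\Var T(\mu,\nu_n)$ is printed as $0$. It must be read as $\Var_\nu\varphi$, since $0$ is incompatible with a nondegenerate normal limit. Theorem 12 there asserts $\sqrt r\Var R_{m,n}\to0$, which follows from $r\Var R_{m,n}\to0$.
\end{remark}

\section{Sharpness of the moments and of the estimates}

Section 9 of \cite{Rua26} suggests that the limit theorem may fail at $\varepsilon=0$ when the vertex is sampled. Theorem \ref{thm:clt} shows that it does not. For the convergence of variances, the exponent $2p$ cannot be lowered for a sampled marginal. Indeed, measures in convex order have the same mean, so
\[
T(\mu_m,\nu_n)\ge\Big|\int x\,d\mu_m-\int y\,d\nu_n\Big|^p.
\]
A sum of independent vectors is in $L^{2p}$ only if each term is. So if a sampled marginal lies in $P_p\setminus P_{2p}$, the variance is infinite for every sample size. We make no such claim about the unsampled measure $\mu$ in case $(ii)$.

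We close by explaining why Lemma \ref{lm:atom} replaces two steps of \cite{Rua26}. First, the Lipschitz bound in the proof of Lemma \ref{lm:triple} is too weak to control the increments. Moving one of $n$ atoms by a small vector $a$ displaces the measure by $n^{-1/p}|a|$ in $W_p$, whereas the proof of \cite[Theorem 9]{Rua26} uses the bound $n^{-1}|a|$. Second, the proof of \cite[Theorem 11]{Rua26} evaluates $\varphi_n$ at a fresh sample point. The following example shows that this value need not converge, which is why we pass through the intermediate point $v$.

\begin{example}
Let $\mu$ be the standard Gaussian on $\R^2$ and let $\nu$ be uniform on the unit circle. Let $(\psi_n,\varphi_n)$ be any optimal pair for $(\mu,\nu_n)$, and let $K_n$ be the convex hull of $Y_1,\dots,Y_n$. An optimal triple has $Z\in K_n$. So equality in \eqref{eq:weak} gives
\[
\min_{z\in K_n}\{\varphi_n(z)+h(x-z)\}=\psi_n(x)\le Q\varphi_n(x)
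\]
for $\mu$-a.e.\ $x$, and then for all $x$ by continuity. Thus the unique minimizer of the strictly convex function $\varphi_n+h(x-\cdot)$ always lies in $K_n$. Since $\nabla h$ is onto, every point at which $\varphi_n$ has a subgradient is such a minimizer for some $x$. These points are dense in the domain of $\varphi_n$, so $\varphi_n=+\infty$ outside $K_n$. Almost surely $Y_1'\notin K_n$, and hence $\varphi_n(Y_1')=+\infty$ for every $n$.
\end{example}

\end{document}
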